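# The Memory Cost of Optimal Impulsive Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov, Habachi, Piunovskiy and Zhang proved that a per-flow threshold rule maximizes $\alpha$-fairness net of link prices when all sending rates are known exactly. We ask how closely this optimum can be approached by a router that sees only packets, has $S$ bits of memory, and sends notifications at a bounded rate. There are $n$ connections, each emitting a Bernoulli stream with order $P$ packets per saw-tooth. Put $Q=PS/n$, and let $P$ be large, $Q\ge\log^4P$ and $S\ge\log_2P$. We show that the least loss per connection, in the worst case over initial rates on the optimal saw-tooth, has order
$$(\log Q/Q)^{2/3}+P^{-2/3}.$$
This holds for AIMD sources under the discounted criterion with $1<\alpha<2$. It also holds for MIMD sources under the average criterion with $\alpha\neq1$ and $S\le n/2$. Round-robin polling with exact counters attains the bound. For AIMD sources with unknown increase rates, under the average criterion with $\alpha\ne1,2$ and $S\le n$, we prove a lower bound of order $(Q\log P)^{-2}$, which we do not match.

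**Key-words:** Impulsive control; Average and discounted criteria; Alpha-fairness; Active queue management; Memory lower bounds.

## 1 Introduction

Fairness among TCP connections depends on which of them receive congestion notifications, and when. Avrachenkov, Habachi, Piunovskiy and Zhang [1] posed this as an impulsive control problem for the saw-tooth dynamics. Their model includes Additive Increase Multiplicative Decrease (AIMD) and Multiplicative Increase Multiplicative Decrease (MIMD) sources. They proved that it is optimal to notify a connection when its rate reaches an explicit threshold, and proposed this rule as a per-flow Active Queue Management (AQM) scheme. Capacity constraints were added in [2]. In both papers the controller knows every rate exactly.

A router has to infer the rates from packets, and this takes memory. RED [3], CHOKe [4], Stochastic Fair Blue [5] and RED-PD [6] were all designed to avoid keeping state for every flow. The closest lower bound that we know is due to Das, Dutta, Helmy, Goel and Heidemann [7], who showed that enforcing max-min fairness with bounded error requires per-flow state. Their result does not say how much of the optimal control value is lost for responsive sources with a given memory.

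Memory bounds are also studied in statistical inference; see the survey [8]. Tradeoffs between communication and sample size are proved in [9, 10]. Braverman, Garg and Woodruff [11] showed that computing the majorities of $n$ streams of $m$ fair bits takes order $n\log m$ bits of memory. See [12] for several passes, and [13] for the working memory of mean estimation. Our controller differs from these algorithms in two ways. It may have far fewer than $n$ bits, because it acts on its conclusions and can then forget them. Also, its actions change the rates that it observes later, so the sources can serve as additional storage.

In the first part of the paper we therefore prove an information bound for a finite-memory machine that can reread its own outputs. The bound allows an arbitrary prior and arbitrary initial knowledge. The idea of gaining a logarithm by charging the memory at every time scale comes from [11]. Comparing a message with a noisy copy of the signal, and using transportation inequalities for this, is borrowed from converses for the relay channel [14, 15].

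In the second part we apply the bound to the model of [1]. Let $n$ connections each emit order $P$ packets per saw-tooth, let the router have $S$ bits and a bounded notification rate, and put $Q=PS/n$. The loss is measured per connection, in the worst case over initial rates on the optimal saw-tooth. For the parameter ranges of [1], large $P$, $Q\ge\log^4P$ and $S\ge\log_2P$, we obtain the following.

(a) The least loss has order $(\log Q/Q)^{2/3}+P^{-2/3}$ in the discounted AIMD problem. The same holds in the average MIMD problem if $S\le n/2$. A simple polling scheme attains this order, so no sketch, approximate counter or sequential test improves on it by more than a constant factor.

(b) In the average AIMD problem no memory is needed if the increase rates are known. If they are unknown and $S\le n$, the loss is at least of order $(Q\log P)^{-2}$. Here we do not determine the exact order.

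Section 2 contains the information bound. Section 3 describes the router, analyses the polling scheme, and proves the lower bounds for the average and discounted problems. Section 4 concludes.

## 2 Preliminary result

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\mathcal L$ for the law of a random element.

### 2.1 Description of the observed process

Let $\Theta$ be a random vector in $[-1,1]^d$ and let $V$ be any random element, possibly dependent on $\Theta$. Let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $(\Theta,V)$. For a fixed $\mu>0$, the observations are
$$G_i=\mu\Theta+Z_i,\qquad i=1,\dots,N.$$

**Definition 1.** A *machine with $S$ bits* is a sequence of measurable maps
$$(M_i,A_i)=f_i(V,M_{i-1},A_1,\dots,A_{i-1},G_i).$$
Here $M_i\in\{0,1\}^S$, the state $M_0$ is a function of $V$, and the outputs $A_i$ take countably many values. We put $A=(A_1,\dots,A_N)$ and assume that $B:=\sum_iH(A_i)<\infty$.

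### 2.2 The information bound

**Theorem 1.** *Let $r>0$, and let $m\ge2$ be an integer with $2m\mu^2\le r^2$. Every machine with $S$ bits satisfies*
$$I(\Theta;A\mid V)\le\frac d2\log(1+r^2)+\frac{16\mu^2}{r^2}\Big(\frac{NS}{\log m}+mB\Big).\tag{1}$$

We use two classical inequalities.

- Talagrand [16]: any law $\nu$ on $\mathbb R^d$ can be coupled with the standard Gaussian law $\mathcal N$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\mathcal N)$.
- Hardy [17, Theorem 326]: $\sum_{l\ge1}l^{-2}\big(\sum_{u\le l}y_u\big)^2\le4\sum_uy_u^2$ for all $y_u\ge0$.

**Lemma 1.** *Let $\Pi$ be a discrete function of $Z_1,\dots,Z_l$, and let $\kappa^2l\le1/2$. Put $\xi=\kappa\sum_{i\le l}Z_i+\sqrt{1-\kappa^2l}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\Pi)\,\|\,\mathcal L(\Pi\mid\xi)\big)\le2\kappa^2\Big(\sum_{i\le l}\sqrt{I_i}\Big)^2,\qquad I_i:=I(Z_i;\Pi\mid Z_{<i}).$$

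*Proof.* Apply Talagrand's inequality to $\mathcal L(Z_i\mid\Pi,Z_{<i})$. This produces, from $(\Pi,Z_{\le i})$ and fresh randomness, a vector $Z_i'$ with $\mathbb E\|Z_i-Z_i'\|^2\le2I_i$. It is standard Gaussian given $(\Pi,Z_{<i},Z'_{<i})$. Hence $Z_1',\dots,Z_l'$ are independent standard Gaussian vectors, independent of $\Pi$.

Since $\xi$ has law $\mathcal N$, Bayes' formula shows that the left side of the claim equals $\mathbb E\,\mathrm{KL}(\mathcal N\|\mathcal L(\xi\mid\Pi))$. Given $\Pi$, the vector $\kappa\sum Z_i'+\sqrt{1-\kappa^2l}\,\zeta$ also has law $\mathcal N$. By joint convexity of relative entropy, the left side is therefore at most
$$\frac{\kappa^2\,\mathbb E\|\sum_i(Z_i-Z_i')\|^2}{2(1-\kappa^2l)}.$$
By Minkowski's inequality this is at most $\kappa^2(\sum_i\sqrt{2I_i})^2$. ∎

*Proof of Theorem 1.* We first choose a time scale. Let $\mathcal F_i=\sigma(\Theta,V,Z_1,\dots,Z_i)$. Define
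$$J(t,u)=I(Z_{t-u+1};M_t\mid\mathcal F_{t-u})\quad(1\le u\le t),\qquad \Gamma(t,l)=\Big(\sum_{u\le l}\sqrt{J(t,u)}\Big)^2,$$
with $J(t,u)=0$ for $u>t$. The chain rule gives $\sum_uJ(t,u)\le H(M_t)\le S$. By Hardy's inequality,
$$\sum_{l=1}^m\frac1l\cdot\frac1l\sum_{t=1}^N\Gamma(t,l)\le4NS.$$
Since $\sum_{l\le m}1/l\ge\log m$, there are $l\le m$ and a residue class $\mathcal T\subset\{1,\dots,N\}$ modulo $l$ such that
$$\sum_{t\in\mathcal T}\Gamma(t,l)\le\frac{4NS}{\log m}.\tag{2}$$

Cut $\{1,\dots,N\}$ into blocks after each $t\in\mathcal T$. Let $\Pi_j$ consist of the outputs in block $j$, together with $M_t$ if the block ends at $t\in\mathcal T$. Then $\Pi_j$ is a function of $V$, $\Pi_{<j}$ and the observations in the block.

Let $Y=r\Theta+\xi_0$, where $\xi_0$ is standard Gaussian and independent of everything else. We have
$$I(\Theta;A\mid V)\le I(\Theta;Y\mid V)+\sum_jI(\Theta;\Pi_j\mid Y,V,\Pi_{<j}),\tag{3}$$
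and the first term is at most $\frac d2\log(1+r^2)$.

Fix a block, and condition on $\Theta=\theta$, $V$ and $\Pi_{<j}$. Define $\xi$ from the noise in this block as in Lemma 1, with $\kappa=\mu/r$. Given $\xi$, the observations in the block are jointly Gaussian. Each has mean $\mu\theta+\kappa\xi=\kappa(r\theta+\xi)$, and their covariance does not depend on $\theta$. So the law of $\Pi_j$ given $\xi$ has the form $\mathsf q(\cdot\mid V,\Pi_{<j},r\theta+\xi)$, with a kernel $\mathsf q$ that does not otherwise involve $\theta$.

Under the same conditioning, $Y$ has the law of $r\theta+\xi$ and is independent of $\Pi_j$. The variational bound for mutual information, Lemma 1 and Minkowski's inequality now give
$$\begin{aligned}
I(\Theta;\Pi_j\mid Y,V,\Pi_{<j})&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(\Pi_j\mid\Theta,V,\Pi_{<j})\,\|\,\mathsf q(\cdot\mid V,\Pi_{<j},Y)\big)\\
&\le2\kappa^2\Big(\sum_{i\in\text{block}}\sqrt{I(Z_i;\Pi_j\mid\mathcal F_{i-1})}\Big)^2.
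\end{aligned}\tag{4}$$
In the last line we also conditioned on the noise of earlier blocks. This changes nothing once $(\Theta,V,\Pi_{<j})$ is given.

If the block ends at $t\in\mathcal T$, then
$$I(Z_i;\Pi_j\mid\mathcal F_{i-1})=J(t,t-i+1)+I(Z_i;\Pi_j\mid\mathcal F_{i-1},M_t).$$
By the chain rule, the last terms sum over the block to at most $B_j:=\sum_{i\in\text{block}}H(A_i)$. By the Cauchy–Schwarz inequality, (4) is then at most $4\kappa^2(\Gamma(t,l)+mB_j)$. A final incomplete block contributes at most $2\kappa^2mB_j$. Substituting into (3) and using (2) proves (1). ∎

We shall also use the Gaussian capacity bound, which holds for any memory:
$$I(\Theta;A\mid V)\le I(\Theta;G_1,\dots,G_N\mid V)\le dN\mu^2/2.\tag{5}$$

## 3 Applications of the information bound to Internet congestion control

There are $n$ connections. The rate $x_k$ of connection $k$ obeys $\dot x_k=ax_k^\gamma$, and each notification multiplies it by $b\in(0,1)$. The connection earns reward at rate
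$$c(x)=\frac{x^{1-\alpha}}{1-\alpha}-\lambda x,\qquad\lambda>0.$$
We consider the two settings solved in [1].

- **(A)** The long-run average criterion, with $\gamma\in[0,1]$, $\alpha>0$, $\alpha\ne1$ and $\alpha+\gamma\ne2$.
- **(D)** The discounted criterion with rate $\rho>0$, with $\gamma=0$ and $1<\alpha<2$.

The case $\gamma=0$ is AIMD, and $\gamma=1$ is MIMD. In both settings a threshold policy is optimal [1, Theorems 3 and 4]. We choose the unit of rate so that the threshold is $1$. In (A) the optimal value is a constant $g$, and neither $g$ nor the threshold depends on $a$.

Time is divided into slots ending at $t_i=i/P$, where $P$ is an integer. Given the past, the connections act independently in slot $i$, and connection $k$ emits a packet with probability $p(x_k(t_i^-))$, where
$$p(x)=\min\{x/16,\,1/2\}.$$
Thus one saw-tooth carries order $P$ packets. The cap only affects rates above eight times the threshold.

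**Definition 2.** A *router with $S$ bits* has a state in $\{0,1\}^S$, initially zero. At time $t_i$ it chooses its new state and the number of notifications for each connection. These choices are arbitrary measurable functions of $i$, the old state, the set of connections that emitted in slot $i$, and an independent random seed $\omega$. The router is *admissible* if, for all initial rates in $[b,1]^n$, the expected number of notifications in any unit time interval is at most $Kn$.

The constant $K$ is fixed and large enough for the scheme of Section 3.1. The clock, the seed and computation within a slot are free.

The *loss* of a router is the optimal value of [1] minus the router's expected reward, both divided by $n$. In (A) the latter is the lower limit of the expected time averages. Let $\varepsilon_A$ and $\varepsilon_D$ be the infimum, over admissible routers with $S$ bits, of the largest loss over initial rates in $[b,1]^n$. Put
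$$Q=\frac{PS}n,\qquad\delta=\Big(\frac{\log Q}Q+\frac1P\Big)^{1/3}.$$

**Condition 1.** $P$ exceeds a sufficiently large constant, $Q\ge\log^4P$, and $S\ge\log_2P$.

This condition implies $\delta\log P\le1$. Constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $a,b,\alpha,\gamma,\lambda,\rho$ and $K$.

We need the Bellman functions of [1]. Put $\rho=0$ in (A) and $g=0$ in (D). Theorems 3 and 4 of [1] and their proofs provide a smooth function $w$ on $(0,\infty)$ with
$$ax^\gamma w'=g+\rho w-c,\qquad w(1)=w(b),\qquad w'(1)=bw'(b).$$
Let $h=w$ on $(0,1]$ and $h(x)=h(bx)$ for $x>1$. The Bellman equation verified there says that
$$R(x):=g+\rho h(x)-c(x)-ax^\gamma h'(x)\ge0,\qquad D(x):=h(x)-h(bx)\ge0.$$
Moreover, $R=0$ on $(0,1]$ and $D=0$ on $[1,\infty)$. In (D), the function $h<0$ is the optimal value.

Differentiating $e^{-\rho t}h(x(t))$ along any trajectory gives
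$$\int_0^Te^{-\rho t}(g-c(x))\,dt+h(x(0))-e^{-\rho T}h(x(T))=\int_0^Te^{-\rho t}R(x)\,dt+\sum e^{-\rho t}D(y).\tag{6}$$
The sum runs over the notifications, with $t$ the time of each and $y$ the rate just before it. We call $\int R\,dt+\sum D(y)$, taken over a time interval, the *deficit* on that interval.

**Lemma 2.**

*(a) We have $R(x)\lesssim x-1$ for $x\ge1$, $D(x)\lesssim(1-x)^2x^{-\alpha}$ for $x\le1$, and $|h(x)|\lesssim1+x^{-\alpha}$.*

*(b) In (A) with $\gamma=0$, we have $R(x)\gtrsim x-1$ for $x\ge1$ and $D(x)\gtrsim x(1-x)^2$ for $x\le1$.*

*(c) In (D), the bounds of (b) hold in a neighbourhood of $1$.*

*Proof.* Put $D_0(x)=w(x)-w(bx)$, so that $D_0(1)=D_0'(1)=0$. Then $D=D_0$ on $(0,1]$, and $R=ax^\gamma D_0'-\rho D_0$ on $[1,1/b]$.

(a) Near $1$, use Taylor's formula. On $(0,1]$, the differential equation gives $|w|\lesssim x^{-\alpha}$. On $[1,\infty)$, both $h$ and $h'$ are bounded, and $-c(x)\lesssim x$.

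(b) We have $aD_0(x)=x\Psi(x)$, where $\Psi(x)=\int_b^1(g-c(xu))\,du$. This function is convex, with $\Psi(1)=\Psi'(1)=0$ and $\Psi''\gtrsim1$ on $(0,2]$. The bound on $D$ follows. For $x>1$,
$$R(x)=aD_0'(x)+bR(bx)\ge x\Psi'(x)\gtrsim x-1.$$

(c) It suffices to show that $D_0''(1)>0$. For $v=w'$ we have $(e^{-\rho x/a}v')'=-e^{-\rho x/a}c''/a>0$. So $v'$ changes sign at most once, from negative to positive, and $v<\max\{v(b),v(1)\}$ on $(b,1)$. Since $\int_b^1v=0$ and $v(1)=bv(b)$, both end values are positive and $v$ is negative somewhere between them. Hence $v'(b)<0<v'(1)$, and $D_0''(1)=v'(1)-b^2v'(b)>0$. ∎

### 3.1 A polling scheme

Let $m=\lceil\delta^{-2}\rceil$. A counter up to $m$ takes $s_0=\lceil\log_2(m+1)\rceil$ bits. Under Condition 1, $s_0\le S$ and $s_0\lesssim\log Q$.

Split the connections into as few groups of size at most $\lfloor S/s_0\rfloor$ as possible, and visit the groups cyclically. During a visit, count the packets of each member for $m$ slots. At the end, send one notification to each member whose count exceeds $mp(1)$.

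A round lasts at most
$$(1+2ns_0/S)\,m/P\lesssim\delta^{-2}(1/P+\log Q/Q)=\delta.$$
Add idle slots, if necessary, so that it lasts at least $\delta$.

**Proposition 1.** *Under Condition 1, in both (A) and (D), this router is admissible and has loss $\lesssim\delta^2$ for all initial rates in $[b,1]^n$. In (A), this remains true if the connections have different, unknown increase rates in $[a,2a]$.*

*Proof.* The constants in this proof do not depend on $K$. Fix a connection. Let $X_j$ be its rate just before the $j$th decision about it, and let $\pi_j$ be the probability of a notification given the earlier decisions.

During the count, the rate lies between $X_j-C\delta\max\{1,X_j\}$ and $X_j$. For a large constant $L$, Hoeffding's inequality gives
$$\pi_j\le e^{-(1-X_j)^2/(C\delta^2)}\ \text{ if }X_j\le1,\qquad1-\pi_j\le e^{-L^2/C}\ \text{ if }X_j\ge1+L\delta.\tag{7}$$

*Small rates.* If $X_j\le1/2$, then
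$$\mathbb E[X_{j+1}^{-\alpha}\mid X_j]\le(1+a\delta)^{-\alpha}(1+b^{-\alpha}\pi_j)X_j^{-\alpha}\le(1-\delta/C)X_j^{-\alpha}.$$
Otherwise $X_{j+1}\ge b/2$. Hence $\mathbb EX_j^{-\alpha}\lesssim1/\delta$ for all $j$.

*Overshoot.* Put $e_j=(X_j-1)_+$, and suppose first that $X_j\ge1+L\delta$. Then $e_{j+1}\le\frac{1+b}2e_j$ after a notification, and $e_{j+1}\le2e_j$ otherwise. If $|X_j-1|<L\delta$, then $e_{j+1}\lesssim\delta$. If $X_j\le1-L\delta$, then $e_{j+1}=0$. For $L$ large, (7) therefore gives a constant $\beta<1$ with
$$\mathbb Ee_{j+1}\le\beta\,\mathbb Ee_j+C\delta\Pr(|X_j-1|<L\delta).\tag{8}$$
As $e_1\lesssim\delta$, we get $\mathbb Ee_j\lesssim\delta$ for all $j$.

*Admissibility.* Fix a unit time interval. The nonnegative quantity $\log(1+x)$ has bounded mean at its start and grows at a bounded rate. It drops by at least a constant at each notification with $X_j\ge1/2$. So these notifications have bounded expected number. By (7), the others have expected number $\lesssim\delta^{-1}e^{-1/(C\delta^2)}$.

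*Deficit.* Consider the decisions in this interval together with the next one. The notifications split them into runs, whose expected number is bounded. Within a run, $X_j$ increases, by steps $\gtrsim\delta$ once $X_j\ge1/2$.

Each run therefore has boundedly many $j$ with $|X_j-1|<L\delta$. Summing (8) gives $\sum_j\mathbb Ee_j\lesssim\delta$. By Lemma 2(a),
$$\mathbb E\int R\,dt\lesssim\delta\sum_j\mathbb Ee_j\lesssim\delta^2.$$
By the same spacing and (7), the terms $D(X_j)\pi_j$ with $X_j\in[1/2,1]$ sum to $\lesssim\delta^2$ in each run. The terms with $X_j<1/2$ have total expectation $\lesssim\delta^{-2}e^{-1/(C\delta^2)}$.

Thus the expected deficit on every unit interval is $\lesssim\delta^2$. Now let $T\to\infty$ in (6). In (A), $\mathbb E|h(x(T))|$ stays bounded, and in (D) we use $h<0$. ∎

### 3.2 Reduction to the Gaussian stream

A nonnegative integer variable with mean $q$ has entropy at most $\varphi(q)=\log(1+q)+q\log(1+1/q)$. This function is increasing and concave. So any integer variables $X_1,\dots,X_l$ satisfy
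$$\sum_iH(X_i)\le l\,\varphi\Big(\frac2l\sum_i\mathbb E|X_i|\Big).\tag{9}$$

In each lower bound we draw a random instance and fix a time interval of bounded length, the *episode*. It contains $N\lesssim P$ slots. We then build a machine that reproduces the router on the episode.

The variable $V$ always contains $\omega$, the router's state at the start of the episode, and a supply of independent uniform variables. In each slot the machine generates packets with the correct conditional law and passes them to the router. It stores the router's new state and outputs the notifications. Admissibility and (9) give
$$B\lesssim n\log P.\tag{10}$$

We use two ways of generating a packet.

**Two candidate rates.** Suppose that $\Theta_k=\pm1$, and that the machine can compute the corresponding rates $x^\pm$, with $1\le x^+/x^-\le1+C\Delta$ for a small $\Delta$. Put $p_\pm=p(x^\pm)$. The sign $\sigma$ of the $k$th coordinate of $G_i$ has conditional mean $\chi\Theta_k$, where $\chi\ge\mu/2$ if $\mu\le1$. Take $\mu$ to be a large constant multiple of $\Delta$, so that $p_+-p_-\le\chi(p_++p_-)$. Emit a packet with probability
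$$\frac{p_++p_-}2+\sigma\,\frac{p_+-p_-}{2\chi}\in[0,1].$$
Its conditional mean is $p_{\Theta_k}$, as required.

**Hints.** Suppose that the required probability is $f(y)$, where $y$ is fixed at the start of the episode and lies in a known interval $[y_0,y_0+P^{-2}]$. Assume that $f$ is nondecreasing, $1$-Lipschitz, at most $1/2$, and known to the machine in that slot.

Take a fresh uniform variable $U$, and add the *hint* $\mathbf 1\{U\le y-y_0\}$ to $V$. Emit a packet if $U>1-f(y_0)$. If the hint equals $1$, which is a disjoint event, emit with probability $f'(y_0+U)$. The total probability is $f(y_0)+\int_{y_0}^yf'=f(y)$.

The hints can be prepared at the start of the episode, and each has mean at most $P^{-2}$. By (9), up to $2nN$ hints have total entropy $\lesssim n(\log P)/P$.

**Lemma 3.** *For every $C_1$, the following holds under Condition 1 for all sufficiently small $\eta>0$, with $\Delta=\eta\delta$. Let $\Theta$ be uniform on $\{-1,1\}^n$, and suppose that a machine with $S$ bits has*
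$$I(\Theta;V)\le0.4n,\qquad\mu\le C_1\Delta,\qquad N\le C_1P\Delta,\qquad B\le C_1n\log P.$$
*Then any guess of $\Theta$ based on $A$ has more than $n/100$ wrong coordinates in expectation.*

*Proof.* Otherwise Fano's inequality gives $I(\Theta;A)\ge0.63n$, and hence $I(\Theta;A\mid V)\ge0.23n$.

If $1/P\ge\log Q/Q$, then $P\Delta^3\le2\eta^3$. For small $\eta$ this contradicts (5).

If $1/P<\log Q/Q$, then $\Delta^3\le2\eta^3\log Q/Q\le Q^{-1/2}$. Apply Theorem 1 with $r=1/2$ and $m=\lceil1/\Delta\rceil\ge Q^{1/6}$. Its hypothesis holds for small $\eta$, and the first term of (1) is below $0.12n$. With constants depending only on $C_1$,
$$\frac{\mu^2NS}{\log m}\lesssim\frac{\Delta^3Q}{\log Q}\,n\lesssim\eta^3n,\qquad\mu^2mB\lesssim n\Delta\log P\le\eta n.$$
For small $\eta$ this is again a contradiction. ∎

### 3.3 Lower bounds for the average problem

**Theorem 2.** *Consider (A) with $\gamma=1$. Under Condition 1, if $S\le n/2$, then*
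$$\varepsilon_A\asymp(\log Q/Q)^{2/3}.$$

*Proof.* Since $Q\le P$, the right side has order $\delta^2$, and Proposition 1 gives the upper bound.

For the lower bound, let $\Delta=\eta\delta$ with $\eta$ a small constant, and let $\Theta$ be uniform on $\{-1,1\}^n$. Start connection $k$ at $e^{-3a\Delta}$ if $\Theta_k=1$, and at $e^{-6a\Delta}$ otherwise. If $\nu_k(t)$ counts its notifications up to time $t$, then
$$x_k(t)=x_k(0)e^{at}b^{\nu_k(t)}.$$
Let $x_k^*(t)\in[b,1)$ and $\nu_k^*(t)$ be the same quantities under the threshold policy, whose period is $T_0=a^{-1}\log(1/b)$.

For $\gamma=1$, the relation $w'(1)=bw'(b)$ reads $c(1)=c(b)$. As $c$ is strictly concave, $c(x_k^*(t))\ge c(x_k(t))$ at all times.

Consider the intervals $E_j=jT_0+[0,2\Delta]$ and $E_j'=jT_0+[4\Delta,5\Delta]$. On $E_j$ we have $\nu_k^*=j$. On $E_j'$ we have $\nu_k^*=j+\mathbf 1\{\Theta_k=1\}$. Put $L=\lceil1/\Delta\rceil$ and $\hat\nu_k=\min\{\nu_k-\nu_k^*,L\}$. We claim that on both intervals
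$$c(x_k^*)-c(x_k)\gtrsim\Delta\,|\hat\nu_k|.\tag{11}$$
Indeed, $x_k^*$ is at distance $\gtrsim\Delta$ from $b$ and $1$, so the left side is $\gtrsim\Delta$ whenever $i:=\nu_k-\nu_k^*\ne0$. If $i\ge2$, it is at least $c(b)-c(b^2)>0$. If $i\le-2$, it is at least $c(1)-c(b^{i+1})\gtrsim|i|$.

Suppose an admissible router has loss at most $\varepsilon>0$ on all $2^n$ instances. Then, over some period $[jT_0,(j+1)T_0]$, the integral of $n^{-1}\sum_k\mathbb E[c(x_k^*)-c(x_k)]$ is at most $2\varepsilon T_0$. By (11), there are deterministic times $t\in E_j$ and $t'\in E_j'$ at both of which
$$\frac1n\sum_k\mathbb E|\hat\nu_k|\le q:=C\varepsilon/\Delta^2.$$

Take $(t,t']$ as the episode, so that $N\le6P\Delta$. Guess $\Theta_k=1$ exactly when connection $k$ is notified in the episode. The guess is right if $\hat\nu_k(t)=\hat\nu_k(t')=0$. So it makes at most $2qn$ errors in expectation.

Add the numbers $\hat\nu_k(t)$ to $V$, and generate the packets as follows.

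- If $\hat\nu_k(t)<L$, the machine knows $\nu_k$ throughout the episode. It can therefore compute the two candidate rates, whose ratio is $e^{3a\Delta}$.
- If $\hat\nu_k(t)=L$, then $x_k(t)\le b^L\le P^{-2}$, because $L\ge\eta^{-1}\log P$. The machine uses hints, with $y=x_k(t)$ and $y_0=0$.

The seed and the uniform variables are independent of $\Theta$. By (9),
$$I(\Theta;V)\le S\log2+n\varphi(2q)+Cn(\log P)/P.$$
Here $S\log2<0.35n$. If $q$ were below a suitable absolute constant, we would have $I(\Theta;V)\le0.4n$ and $2q\le1/100$. With (10), this contradicts Lemma 3. Hence $\varepsilon\gtrsim\Delta^2\asymp\delta^2$. ∎

For $\gamma<1$ and known $a$, the situation is different. The variable $x^{1-\gamma}$ grows linearly and is contracted by each notification. Notify at the slots nearest to the multiples of the optimal period. The peaks are then eventually $1+O(1/P)$, and by Lemma 2(a) the loss is $O(P^{-2})$, with no memory at all.

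In practice $a$ depends on the round-trip time, and the threshold rule of [1] does not need to know it. So let $\tilde\varepsilon_A$ be defined like $\varepsilon_A$, with the worst case and admissibility also taken over increase rates $a_k\in[a,2a]$ unknown to the router.

**Theorem 3.** *Consider (A) with $\gamma=0$. Under Condition 1, if $S\le n$, then*
$$(Q\log P)^{-2}\lesssim\tilde\varepsilon_A\lesssim(\log Q/Q)^{2/3}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, put $\Delta=\eta/(Q\log P)$ with $\eta\in(0,1)$. No constant below depends on $\eta$.

Start all connections at $1$. Draw the coordinates of $\mathbf a=(a_k)$ independently and uniformly from the grid $\{a(1+i\Delta):0\le i\le1/\Delta\}$. Suppose an admissible router has loss at most $\Delta^2$ on each of these finitely many instances.

*Choice of the episode.* Just before the end of a slot, every rate is at least $a/P$. At such times the boundary terms of (6) are bounded. So the long-run expected deficit per connection and per unit time is at most $\Delta^2$.

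Put $T_1=3/a$. There is a time $s$ such that the deficits $\Lambda_k$ on $(s-T_1,s+T_1]$ satisfy
$$\frac1n\sum_k\mathbb E\Lambda_k\lesssim\Delta^2.\tag{12}$$
The episode is $(s,s+T_1]$.

*The notifications reveal $\mathbf a$.* Suppose that $x_k=1+e>1$ at some moment of $[s,s+T_1]$. Then $x_k\ge1+e/2$ during the preceding $\min\{T_1,e/(4a)\}$ units of time. Lemma 2(b) gives
$$e\lesssim\sqrt{\Lambda_k}+\Lambda_k.\tag{13}$$

Now suppose that $\Lambda_k$ is below a small constant. By Lemma 2(b), a notification in $(s-T_1,s+T_1]$ at a rate $y\le1$ has either $y\ge1-C\sqrt{\Lambda_k}>1/2$ or $y\le C\Lambda_k<b/2$. Those of the second kind remove at most $C\Lambda_k\le1$ in total. The growth on $(s-T_1,s]$ is at least $3$, so the rate reaches $1/2$ by time $s$. After that it stays at least $b/2$, and the second kind cannot occur.

Together with (13), this shows that $x_k\in[b/2,3/2]$ on $[s,s+T_1]$. The episode contains at least two notifications, all at rates $1+O(\sqrt{\Lambda_k})$. The time $u_k$ between the first two satisfies
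$$a_ku_k=1-b+O(\sqrt{\Lambda_k}).$$

Let $\hat a_k$ be the grid point nearest to $(1-b)/u_k$, or any grid point if this is undefined. Then $|\hat a_k-a_k|\lesssim\sqrt{\Lambda_k}$, and this bound is trivial when $\Lambda_k$ is not small. By (12), the errors measured in grid steps have bounded average mean. So (9) gives
$$I(\mathbf a;A)\ge n\log(1/\Delta)-Cn.\tag{14}$$

*Generating the packets.* In the episode, $x_k(t)=\beta x_k(s)+va_k$, where $\beta\in(0,1]$ and $v\in[0,T_1]$ are determined by $t$ and the notifications sent to $k$ since time $s$.

Call $k$ *exceptional* if $x_k(s)\notin[b/2,2]$. By (12) and the previous step, the expected number of exceptional connections is $\lesssim n\Delta^2$. Add their list to $V$, together with their values of $a_k$ and $\lfloor P^2x_k(s)\rfloor$. Generate their packets with hints, taking $y=x_k(s)$.

For any other $k$, we have $x_k(t)\le8$ in the episode. Hence
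$$p(x_k(t))=\frac\beta4\cdot\frac{x_k(s)}4+\frac{va}4\cdot\frac{a_k}{4a},\qquad\frac\beta4+\frac{va}4\le1.$$
Let $\Theta\in[0,1/2]^{2n}$ consist of the pairs $(x_k(s)/4,\,a_k/(4a))$, with the first entry replaced by $0$ for exceptional $k$. It suffices to generate, for a coordinate $\theta\in[b/8,1/2]$ of $\Theta$, a fresh bit with mean $\theta$ in each slot.

Let $G$ be the observation of that coordinate, and let $\hat G$ be $G/\mu-P^{-2}/2$ clipped to $[0,3/4]$. Take $\mu^2=C\log P$ with $C$ large. By the Gaussian tail bound, the conditional mean $\theta'$ of $\hat G$ lies in $[\theta-P^{-2},\theta]$. With a fresh uniform $U$, add the hint $\mathbf 1\{U\le\theta-\theta'\}$ to $V$. Set the bit to $1$ if $U>1-\hat G$ or the hint equals $1$. These events are disjoint, so the bit has mean $\theta$.

*Counting information.* By (12) and (13), the numbers $\lfloor x_k(s)\rfloor$ have bounded average mean. The remaining data of an exceptional connection have entropy $\lesssim\log(P/\Delta)$. Since $S\le n$,
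$$I(\mathbf a;V)\lesssim n+n\Delta^2\log(P/\Delta)\lesssim n.$$
Apply Theorem 1 with $d=2n$, $m=2$ and $r^2=\mu^2Q$. Here $NS\lesssim nQ$, and $B\lesssim nQ$ by (10). As $\mathbf a$ is a function of $\Theta$,
$$I(\mathbf a;A)\le I(\mathbf a;V)+I(\Theta;A\mid V)\le n\log(Q\log P)+Cn.$$
With (14), this gives $\log(1/\eta)\le C$, which is false for a small constant $\eta$. ∎

### 3.4 Lower bound for the discounted problem

Under discounting, the first saw-tooth already carries a fixed share of the reward. The router knows nothing in advance at that stage, so no upper limit on $S$ is needed.

**Theorem 4.** *Consider (D). Under Condition 1,*
$$\varepsilon_D\asymp(\log Q/Q)^{2/3}+P^{-2/3}.$$

*Proof.* The right side has order $\delta^2$, and Proposition 1 gives the upper bound.

Let $\Delta=\eta\delta$ with $\eta$ a small constant, and let $\Theta$ be uniform on $\{-1,1\}^n$. Start connection $k$ at $1$ if $\Theta_k=1$, and at $1-2a\Delta$ otherwise. The episode is $[0,\Delta]$.

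The ratio of the two candidate rates is unchanged by notifications and decreases between them. So it stays in $[1,1+C\Delta]$, and the machine can generate the packets from the candidate rates. Here $V$ is independent of $\Theta$, and $N\le P\Delta$.

Guess $\Theta_k=1$ exactly when connection $k$ is notified in the episode. By (10) and Lemma 3, the expected number of errors exceeds $n/100$. By Lemma 2(c), each error causes a deficit $\gtrsim\Delta^2$:

- If $\Theta_k=1$ and no notification is sent, then $\int_0^\Delta R(1+at)\,dt\gtrsim\Delta^2$.
- If $\Theta_k=-1$ and a notification is sent, the first one occurs at a rate $y\in[1-2a\Delta,1-a\Delta]$, where $D(y)\gtrsim\Delta^2$.

Since $h$ is the optimal value, the discounted reward after time $\Delta$ is at most $e^{-\rho\Delta}h(x_k(\Delta))$ on every trajectory. So (6), with $T=\Delta$, shows that the loss averaged over $\Theta$ is $\gtrsim\Delta^2$. Some initial state therefore has loss $\gtrsim\delta^2$. ∎

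**Remark 1.** Let $P$ be large, $n\ge P$, and $C(\log P/P)^{2/3}\le\varepsilon\le\log^{-3}P$. The least loss is nonincreasing in $S$, so Theorems 2 and 4 can be inverted. In their settings, the memory needed for loss $\varepsilon$ per connection is
$$S\asymp\frac nP\,\varepsilon^{-3/2}\log\frac1\varepsilon\quad\text{bits}.$$
The factor $1/P$ is, up to a constant, the number of notifications per packet under the optimal policy. In the discounted problem, memory beyond order $n\log P$ no longer improves the order of the loss.

## 4 Conclusion

We have found, up to constant factors and under Condition 1, how much of the optimum of [1] an admissible finite-memory router must lose. The result covers discounted AIMD, and average MIMD with at most half a bit per connection. In both cases polling with exact counters has the optimal order, including the logarithmic factor.

Two questions remain open. For average AIMD with unknown increase rates, Theorem 3 leaves the exponent of $Q$ between $2/3$ and $2$. Also, the hard instances in Theorems 2 and 4 are nearly synchronized, and the loss may be smaller when the initial rates are spread out.
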